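\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rd}{\mathcal{R}_\delta}
\newcommand{\Sd}{\mathcal{S}_\delta}
\newcommand{\Sp}{\mathcal{S}_{\delta'}}
\newcommand{\Wd}{\mathcal{W}_\delta}
\newcommand{\Gd}{\mathcal{G}_\delta}
\newcommand{\Pd}{\Phi_\delta}

\title{A Short Proof of the Smooth Converse Lyapunov-Barrier Theorem for Locally Lipschitz Systems with Additive Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

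\begin{document}
\maketitle

\begin{abstract}
Stability and safety can be certified together by one function that decays along solutions and blows up at the boundary of a safe domain. Consider a locally Lipschitz system with additive disturbances in a closed ball, and a compact, uniformly asymptotically stable set that is disjoint from a closed unsafe set. Meng, Li, Fitzsimmons, and Liu showed that a smooth, exponentially decaying certificate then exists on the set of all states from which every solution is safe and convergent. We give a short, self-contained proof of their theorem. The certificate is a quotient of two series, which are built from the same smooth step functions. Each step function needs one mollification on a compact set. The proof uses no $\mathcal{KL}$ estimate, no partition of unity, and no rescaling to restore smoothness on the stable set. We also recover the companion theorem for reach-avoid-stay specifications with a compact target, in which the certificate is valid for any prescribed smaller disturbance bound.
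\end{abstract}

\section{Introduction}

Converse theorems explain why searching for a Lyapunov function is a reasonable way to establish asymptotic stability. Smooth versions go back to Massera \cite{massera}, Kurzweil \cite{kurzweil}, and Wilson \cite{wilson}. They were extended to systems with disturbances and to differential inclusions in \cite{lsw,cls,tp} (see \cite{kellett} for a survey).

Barrier functions play a similar role for safety \cite{prajna,ames}. Meng, Li, Fitzsimmons, and Liu \cite[Theorem 8]{mlfl} united the two notions for locally Lipschitz systems with additive disturbances. They showed that asymptotic stability of a compact set, together with avoidance of a disjoint closed set, is equivalent to the existence of a single smooth Lyapunov-barrier function. Related converse results for control systems have since appeared in \cite{mestres,quartz,mengliu}.

The proof in \cite{mlfl} follows Teel and Praly \cite{tp}. It derives a $\mathcal{KL}$ estimate, makes the estimate exponential by Sontag's lemma \cite{sontag}, and defines a candidate function as a supremum over solutions. Regularity is then quoted from \cite{tp}, where it takes three more steps. The candidate is shown to be locally Lipschitz away from the stable set, its local mollifications are glued by a partition of unity, and the result is rescaled to become smooth on the stable set.

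Other routes are known. The closest to ours is that of D.~Li \cite{li1,li2}, who avoids $\mathcal{KL}$ estimates by using costs that vanish near an attractor, and who sums truncated Lyapunov functions with small weights. For differential inclusions, his proof still quotes the gluing and rescaling steps from \cite{cls,lsw} (see \cite[Proposition 3.5]{li1}), and it gives strict decrease rather than exponential decay. Bernard and Suhr \cite{bs} extend Conley's theory \cite{conley} to cone fields by smoothing trapping domains, and Fathi and Pageault \cite{fp} give a smooth version of Conley's theorem for flows.

The purpose of this paper is to prove the theorem of \cite{mlfl} with less machinery. We first construct smooth functions $h_k:\Real^n\to[0,1]$ that satisfy the logistic inequality $\dot h_k\le -h_k(1-h_k)$. Each vanishes on the stable set and equals one outside a compact subset of the safe domain, so one mollification suffices to produce it. We then set
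\begin{equation}\label{eq:formula}
V=\frac{\sum_{k\ge1} c_k\,h_k^{m_k}}{\sum_{k\ge1} c_k\,(1-h_k)^{m_k}},
\end{equation}
with large integers $m_k$ and small weights $c_k>0$. The numerator is a Lyapunov function that decays exponentially near the stable set. The denominator is a barrier function that grows exponentially in the rest of the safe domain. The quotient rule then gives $\dot V\le -V$.

Our contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem 8]{mlfl} in full from (\ref{eq:formula}), including $C^\infty$ regularity, exponential decay, bounds for every proper indicator, and the maximal domain.
\item We deduce the reach-avoid-stay theorem \cite[Theorem 18]{mlfl}, giving a direct proof of the robustness estimate that it needs.
\end{itemize}
Besides calculus and the existence and uniqueness of solutions, we use only Gronwall's inequality, the Arzel\`a--Ascoli theorem, and Fatou's lemma. The theorems themselves are not new, and we do not treat the more general differential inclusions of \cite{cls,tp,li1}. Remark \ref{rem:credit} gives the origin of each ingredient.

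Section \ref{sec:prel} fixes the setting. Section \ref{sec:stability} proves the main theorem, Section \ref{sec:reach} treats reach-avoid-stay specifications, and Section \ref{sec:con} concludes. Two supporting results are proved in the appendices.

Throughout, $\abs{\cdot}$ is the Euclidean norm, $\B$ is the closed unit ball of $\Real^n$, and $\norm{x}_A$ is the distance from $x$ to a set $A$. Smooth means $C^\infty$. The class $\mathcal{K}_\infty$ consists of the increasing homeomorphisms of $\Real_{\ge0}$. We write $s_+=\max\set{s,0}$. For a function $\omega$ on a set $D$, we abbreviate $\set{x\in D:\,\omega(x)\le r}$ to $\set{\omega\le r}$, and likewise for strict inequalities.

\section{Preliminaries}\label{sec:prel}

Let $f:\Real^n\to\Real^n$ be locally Lipschitz and let $\delta\ge0$. We denote by $\Sd$ the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+d(t),
\end{equation}
in which $d$ ranges over the measurable signals with values in $\delta\B$. Let $\Pd(x)$ be the set of its maximal forward solutions from $x$. The set of points visited by solutions from a set $K$ is $\Rd(K)$. A superscript, as in $\Rd^{t\ge T}(K)$, restricts the time of the visit. A solution is \emph{forward complete} if it exists for all $t\ge0$. A set $K$ is \emph{forward invariant} if all solutions from $K$ are forward complete and stay in $K$.

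For a smooth function $h$, we write
$$
\dot h=\nabla h(x)\cdot(f(x)+d).
$$
An inequality involving $\dot h$ is always meant to hold for every $d\in\delta\B$.

\subsection{Stability, safety, and reachability specifications}

The following notions are those of \cite{mlfl}.

\begin{defn}[Set stability]
A compact set $A$ is \emph{uniformly asymptotically stable} (UAS) for $\Sd$ if there is $\rho>0$ such that solutions with $\norm{\phi(0)}_A<\rho$ are forward complete and, for each $\eps>0$, there are $\delta_\eps>0$ and $T>0$ such that every solution $\phi$ has these properties:
\begin{enumerate}
\item[(1)] if $\norm{\phi(0)}_A<\delta_\eps$, then $\norm{\phi(t)}_A<\eps$ for all $t\ge0$;
\item[(2)] if $\norm{\phi(0)}_A<\rho$, then $\norm{\phi(t)}_A<\eps$ for all $t\ge T$.
\end{enumerate}
Its \emph{domain of attraction} $\Gd(A)$ consists of the states from which every solution is forward complete and satisfies $\norm{\phi(t)}_A\to0$.
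\end{defn}

\begin{defn}[Stability with safety guarantee]
The system $\Sd$ satisfies the \emph{stability with safety guarantee specification} $(W,U,A)$ if $A$ is UAS for $\Sd$, $W\subseteq\Gd(A)$, and $\Rd(W)\cap U=\emptyset$.
\end{defn}

\begin{defn}[Reach-avoid-stay]
The system $\Sd$ satisfies the \emph{reach-avoid-stay specification} $(W,U,\Omega)$ if solutions from $W$ are forward complete, $\Rd^{t\ge T}(W)\subseteq\Omega$ for some $T\ge0$, and $\Rd(W)\cap U=\emptyset$.
\end{defn}

We take $A$ to be nonempty in Section \ref{sec:stability} and $W$ to be nonempty in Section \ref{sec:reach}. The omitted cases are trivial, with an empty domain for the certificate.

\section{Lyapunov-Barrier Quotient for Stability with Safety Guarantees}\label{sec:stability}

This section states the theorem of \cite{mlfl} and proves it by means of (\ref{eq:formula}).

\begin{defn}[\cite{tp}]
Let $A$ be a compact subset of an open set $D\subseteq\Real^n$. A \emph{proper indicator} for $A$ on $D$ is a continuous function $\omega:D\to\Real_{\ge0}$ that vanishes exactly on $A$ and tends to infinity along every sequence in $D$ that tends to a point of $\partial D$ or to infinity.
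\end{defn}

The last condition says that the sets $\set{\omega\le r}$ are compact. They decrease to $A$ as $r\downarrow0$, so every neighborhood of $A$ contains $\set{\omega\le r}$ for some $r>0$. A locally Lipschitz example is
\begin{equation}\label{eq:omega}
\omega(x)=\norm{x}_A\left(1+\frac{1}{\norm{x}_{\Real^n\setminus D}}\right),
\end{equation}
where the fraction is read as zero if $D=\Real^n$.

\begin{rem}\label{rem:compare}
Any two proper indicators $V$ and $\omega$ for $A$ on $D$ satisfy $\alpha_1(\omega)\le V\le\alpha_2(\omega)$ for some $\alpha_1,\alpha_2\in\mathcal{K}_\infty$. Indeed, $M(s)=\max_{\set{\omega\le s}}V$ is finite and nondecreasing, and it tends to zero as $s\downarrow0$. Hence
$$
\alpha_2(s)=s+\frac1s\int_s^{2s}M(r)\,dr=s+\int_1^2M(\lambda s)\,d\lambda,\qquad \alpha_2(0)=0,
$$
defines a $\mathcal{K}_\infty$ function with $\alpha_2\ge M$. To obtain $\alpha_1$, exchange $V$ and $\omega$ and invert the resulting function.
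\end{rem}

\begin{thm}[{\cite[Theorem 8]{mlfl}}]\label{thm:main}
Let $A$ be compact, let $U$ be closed and disjoint from $A$, and let $W\subseteq\Real^n$. The following are equivalent.
\begin{enumerate}
\item[(i)] The stability with safety guarantee specification $(W,U,A)$ holds for $\Sd$.
\item[(ii)] There are an open set $D$ with $A\cup W\subseteq D\subseteq\Real^n\setminus U$ and a smooth function $V:D\to\Real_{\ge0}$ such that
\begin{equation}\label{eq:decay}
\nabla V(x)\cdot(f(x)+d)\le -V(x),\qquad x\in D,\ d\in\delta\B,
\end{equation}
and, for every proper indicator $\omega$ for $A$ on $D$, there are $\alpha_1,\alpha_2\in\mathcal{K}_\infty$ with
\begin{equation}\label{eq:bounds}
\alpha_1(\omega(x))\le V(x)\le\alpha_2(\omega(x)),\qquad x\in D.
\end{equation}
\end{enumerate}
When they hold, one may choose $D$ to be
$$
\Wd=\set{x\in\Gd(A):\,\Rd(\set{x})\cap U=\emptyset}.
$$
\end{thm}

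We need some standard properties of $\Wd$. Appendix \ref{app:lemma} obtains all of them from one open cover.

\begin{lem}\label{lem:win}
Let $A$ be compact and UAS for $\Sd$, and let $U$ be closed and disjoint from $A$. Then $\Wd$ is open and forward invariant, and $A\subseteq\Wd\subseteq\Real^n\setminus U$. For every compact $K\subseteq\Wd$ and every open $N\supseteq A$, there is $T\ge0$ such that $\Rd^{t\ge T}(K)\subseteq N$ and $\Rd^{0\le t\le T}(K)$ is compact.
\end{lem}

The next result supplies the step functions in (\ref{eq:formula}). It is proved in Appendix \ref{app:prop}.

\begin{prop}\label{prop:step}
Under the assumptions of Lemma \ref{lem:win}, let $K\subseteq\Wd$ be compact and let $N\supseteq A$ be open. There is a smooth function $h:\Real^n\to[0,1]$ such that
\begin{enumerate}
\item[(a)] $h=0$ on $A$, and $h>0$ outside $N$;
\item[(b)] $h<1$ on $K$, and $h=1$ outside a compact subset of $\Wd$;
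\item[(c)] $\dot h\le -h(1-h)$ on $\Real^n$.
\end{enumerate}
\end{prop}

By (c), the ratio $h/(1-h)$ already satisfies (\ref{eq:decay}) where it is finite. However, its zero set may be too large and its domain too small, so we must combine a sequence of such functions. Taking powers turns (c) into two linear inequalities, which can be summed.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(ii) $\Longrightarrow$ (i). Here (\ref{eq:bounds}) is needed for only one $\omega$. Let $x\in D$ and $\phi\in\Pd(x)$. As long as $\phi$ stays in $D$, (\ref{eq:decay}) gives $V(\phi(t))\le e^{-t}V(x)$, and so
$$
\omega(\phi(t))\le\alpha_1^{-1}\big(e^{-t}\alpha_2(\omega(x))\big).
$$
This confines $\phi$ to a compact subset of $D$. Hence $\phi$ is forward complete, avoids $U$, and obeys the estimate for all $t\ge0$. The sets $\set{\omega<r}$, $r>0$, form a neighborhood base of $A$, so the estimate shows that $A$ is UAS and $D\subseteq\Gd(A)$. Since $W\subseteq D$, (i) follows.

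(i) $\Longrightarrow$ (ii). Let $D=\Wd$. By (i) and Lemma \ref{lem:win}, $D$ is open and $A\cup W\subseteq D\subseteq\Real^n\setminus U$. Take $\omega$ from (\ref{eq:omega}). For $k\ge1$, let $h_k$ be given by Proposition \ref{prop:step} with $N=\set{\omega<1/k}$ and $K=\set{\omega\le k}$.

Let $\chi:\Real^n\to\set{0,1}$ be the characteristic function of the compact set $Z=\set{\omega\le1}$. By (b), $1-h_k$ has a positive lower bound on $Z$. Also, $h_k$ has a positive lower bound outside $Z$, because it is positive on the closed set $\Real^n\setminus\set{\omega<1}$ and equals one outside a compact set. We can therefore choose an integer $m_k\ge1$ with
$$
m_k(1-h_k)\ge\chi,\qquad m_kh_k\ge1-\chi\qquad\text{on }\Real^n.
$$
Put $p_k=h_k^{m_k}$ and $q_k=(1-h_k)^{m_k}$. By (c),
$$
\dot p_k\le -m_k(1-h_k)\,p_k\le-\chi p_k,\qquad
\dot q_k\ge m_kh_k\,q_k\ge(1-\chi)q_k.
$$

Both $p_k$ and $q_k$ are constant outside a compact set. Hence there is $c_k>0$ such that $c_kp_k$, $c_kq_k$, and their partial derivatives of order at most $k$ are bounded in absolute value by $2^{-k}$. The series
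$$
P=\sum_{k\ge1}c_kp_k,\qquad Q=\sum_{k\ge1}c_kq_k
$$
then converge uniformly, and so do their termwise derivatives of each order. Thus $P$ and $Q$ are smooth and nonnegative on $\Real^n$, and
\begin{equation}\label{eq:PQ}
\dot P\le-\chi P,\qquad \dot Q\ge(1-\chi)Q.
\end{equation}
By (a), $P$ vanishes exactly on $A$. By (b), $Q$ is positive exactly on $D$. So $V=P/Q$ is smooth on $D$, vanishes exactly on $A$, and satisfies
$$
\dot V=\frac{\dot P}{Q}-V\,\frac{\dot Q}{Q}\le-\chi V-(1-\chi)V=-V.
$$

Finally, let $x_j\in D$ tend to a point of $\partial D$ or to infinity. By (b), each $q_k(x_j)$ is zero for large $j$, so $Q(x_j)\to0$ by uniform convergence. For large $j$ we also have $x_j\notin Z$, and $P\ge c_1p_1$ has a positive lower bound outside $Z$. Hence $V(x_j)\to\infty$. Thus $V$ is a proper indicator for $A$ on $D$, and Remark \ref{rem:compare} gives (\ref{eq:bounds}) for every proper indicator.
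\end{proof}

\begin{rem}\label{rem:credit}
Several ingredients are borrowed. The content of Lemma \ref{lem:win} is known \cite{tp,li1,mlfl}. The truncated, exponentially weighted supremum in Appendix \ref{app:prop} is Yoshizawa's construction \cite{yoshizawa}, and the mollification estimate there is the usual local one, as in \cite{lsw}. Summing bounded Lyapunov functions goes back to Conley \cite{conley}, and series of smoothly truncated ones appear in \cite{li1,li2}. Dividing a Lyapunov function by a barrier function is a known design device. In particular, Wang and Krsti\'c \cite{wk} give conditions under which a given pair can be combined in this way. What we have not found in earlier work is the passage from the logistic inequality to the complementary inequalities (\ref{eq:PQ}). This step delivers smoothness, properness, and the decay rate together, and it replaces the $\mathcal{KL}$ estimate, Sontag's lemma, the gluing, and the rescaling.
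\end{rem}

\begin{rem}
Let $A$ be compact and UAS. Every open forward invariant set $D$ with $A\subseteq D\subseteq\Gd(A)$ equals $\Wd$ for $U=\Real^n\setminus D$. So the proof also gives \cite[Proposition 10]{mlfl}, and $U=\emptyset$ gives the classical converse theorem on $\Gd(A)$. A separate barrier function can be read off as well. If (i) holds and $W$ is compact, then $B=Q-\min_{A\cup W}Q$ is smooth on $\Real^n$, nonnegative on $W$, and negative on $U$, and $\dot B\ge0$ everywhere.
\end{rem}

\section{Lyapunov-Barrier Quotient for Reach-Avoid-Stay Specifications}\label{sec:reach}

As in \cite{mlfl}, reach-avoid-stay specifications reduce to Theorem \ref{thm:main}, because a compact forward invariant set becomes UAS when the disturbance bound is lowered. This fact comes from \cite{liu} and \cite[Proposition 16]{mlfl}, as does the idea of using the spare disturbance to steer between nearby states. We prove it through an explicit estimate.

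\begin{prop}\label{prop:uas}
Let $A$ be nonempty, compact, and forward invariant for $\Sd$, and let $0\le\delta'<\delta$. There is $r>0$ such that every solution $\phi$ of $\Sp$ with $\norm{\phi(0)}_A\le r$ is forward complete and satisfies
\begin{equation}\label{eq:finite}
\norm{\phi(t)}_A\le(1-t)_+\norm{\phi(0)}_A,\qquad t\ge0.
\end{equation}
In particular, $A$ is UAS for $\Sp$.
\end{prop}

\begin{proof}
Let $L$ be a Lipschitz constant of $f$ on $A+3\B$, and let $r=\min\set{1,(\delta-\delta')/(L+1)}$. Write $\phi(0)=a+z$ with $a\in A$ and $\abs{z}=\norm{\phi(0)}_A$, and put $\psi(t)=\phi(t)-(1-t)_+z$. As long as $\phi$ stays in $A+2\B$, we have
$$
|\dot\psi-f(\psi)|\le\delta'+(L+1)\abs{z}\le\delta
$$
almost everywhere. During this time $\psi$ solves $\Sd$ from $a$, so $\psi(t)\in A$ and (\ref{eq:finite}) holds. But (\ref{eq:finite}) keeps $\phi$ in $A+\B$. Hence $\phi$ never leaves $A+2\B$, and the claim follows.
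\end{proof}

\begin{thm}[{\cite[Theorem 18]{mlfl}}]\label{thm:reach}
Let $\Omega$ be compact, let $U$ be closed and disjoint from $\Omega$, and let the reach-avoid-stay specification $(W,U,\Omega)$ hold for $\Sd$. There is a compact set $A\subseteq\Omega$ such that, for every $\delta'\in[0,\delta)$, statement (ii) of Theorem \ref{thm:main} holds with $\delta'$ in place of $\delta$.
\end{thm}

\begin{proof}
Let $A\subseteq\Omega$ be the set of states from which no solution of $\Sd$ visits the open set $\Real^n\setminus\Omega$. Its complement is open by continuous dependence (see Appendix \ref{app:lemma}), so $A$ is compact. Solutions from $A$ are bounded and hence forward complete, and concatenation shows that they stay in $A$. Moreover, $A$ contains the nonempty set $\Rd^{t\ge T}(W)$, where $T$ comes from the specification.

By Proposition \ref{prop:uas}, $A$ is UAS for $\Sp$. Solutions of $\Sp$ from $W$ also solve $\Sd$, so they avoid $U$ and lie in $A$ for all $t\ge T$. Thus statement (i) of Theorem \ref{thm:main} holds for $\Sp$, and (ii) follows.
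\end{proof}

The restriction $\delta'<\delta$ cannot be dropped, as \cite[Example 20]{mlfl} shows.

\section{Conclusions}\label{sec:con}

We gave self-contained proofs of two converse Lyapunov-barrier theorems of \cite{mlfl} under their original hypotheses. All smoothing takes place on compact sets. The behavior near the stable set and near the boundary of the safe domain is handled by the numerator and the denominator of one quotient.

Like the original proof, ours establishes existence only, since the step functions are defined through the solutions of the system. The quotient construction uses the dynamics only through properties (a)--(c) of Proposition \ref{prop:step}. Establishing those properties for other classes of systems would be a natural next step.

\appendix

\section{Proof of Lemma \ref{lem:win}}\label{app:lemma}

We index solutions by the primitives $w(t)=\int_0^td(s)\,ds$ of the disturbances. These form the set $\Gamma$ of all $\delta$-Lipschitz paths $w:\Real_{\ge0}\to\Real^n$ with $w(0)=0$. By the Arzel\`a--Ascoli theorem, $\Gamma$ is compact for uniform convergence on bounded intervals. Let $\phi(\cdot\,;x,w)$ be the maximal solution of
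$$
\phi(t)=x+w(t)+\int_0^tf(\phi(s))\,ds.
$$
If two solutions stay during $[0,t]$ in a set on which $f$ is $L$-Lipschitz, then Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
\abs{\phi(t;x,w)-\phi(t;x',w')}\le e^{Lt}\Big(\abs{x-x'}+\max_{[0,t]}\abs{w-w'}\Big).
\end{equation}
Suppose that the first solution exists on $[0,T]$. Apply (\ref{eq:gronwall}) in a compact neighborhood of its arc, up to the first exit time of the second solution. For $(x',w')$ near $(x,w)$, no exit can occur by time $T$. So the second solution also exists on $[0,T]$, and it converges there uniformly to the first as $(x',w')\to(x,w)$. We refer to this as continuous dependence.

\begin{proof}[Proof of Lemma \ref{lem:win}]
By definition $\Wd$ misses $U$, and it is forward invariant because solutions can be concatenated. Since $A$ is UAS, there is an open set $G\supseteq A$ from which all solutions are forward complete, stay in $N\setminus U$, and converge to $A$. In particular, $A\subseteq\Wd$.

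Let $E_T$ be the set of pairs $(x,w)\in\Real^n\times\Gamma$ such that, for some $t\in[0,T]$, the solution $\phi(\cdot\,;x,w)$ exists and avoids $U$ on $[0,t]$, and $\phi(t;x,w)\in G$. Any such solution is forward complete, avoids $U$ for all time, converges to $A$, and lies in $N$ from time $T$ on.

The sets $E_T$ are open by continuous dependence. They increase with $T$ and cover the compact set $K\times\Gamma$, so one of them contains it. For this $T$ we have $\Rd^{t\ge T}(K)\subseteq N$, and $\Rd^{0\le t\le T}(K)$ is compact as a continuous image of $[0,T]\times K\times\Gamma$. Since $\Gamma$ is compact, there is also an open set $K'\supseteq K$ with $K'\times\Gamma\subseteq E_T$, and then $K'\subseteq\Wd$. Taking $K$ to be a point shows that $\Wd$ is open.
\end{proof}

\section{Proof of Proposition \ref{prop:step}}\label{app:prop}

We define a locally Lipschitz function that decays along solutions, mollify it once, and compose it with a fixed step function.

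\begin{proof}[Proof of Proposition \ref{prop:step}]
Let $D=\Wd$, take $\omega$ from (\ref{eq:omega}), and choose $\eps\in(0,1/3)$ with $\set{\omega\le3\eps}\subseteq N$.

\emph{Step 1: a locally Lipschitz function.} For $x\in D$, let
$$
v(x)=\sup_{t\ge0,\ w\in\Gamma}e^{t}\big(\omega(\phi(t;x,w))-\eps\big)_+ .
$$
Apply Lemma \ref{lem:win} to any compact set $K'\subseteq D$ and the neighborhood $\set{\omega<\eps}$ of $A$. For $x\in K'$, only times $t\le T$ contribute to the supremum. Up to time $T$, the solutions stay in a fixed compact subset of $D$, on which $f$ and $\omega$ are Lipschitz. By (\ref{eq:gronwall}) with $w'=w$, the functions of $x$ under the supremum have a common bound and a common Lipschitz constant on $K'$. Hence $v$ is finite and Lipschitz on $K'$.

Taking $t=0$ gives $v\ge\omega-\eps$. Stability makes $A$ forward invariant, so $v=0$ on $A$. Concatenating solutions gives
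\begin{equation}\label{eq:v}
v(\phi(t))\le e^{-t}v(x),\qquad x\in D,\ \phi\in\Pd(x),\ t\ge0.
\end{equation}

\emph{Step 2: one mollification.} Choose $b>0$ with $v<b$ on $K$, and let $O=\set{\omega<b+2}$. This open set contains $A\cup K$, and its closure is a compact subset of $D$. Let $C\subseteq D$ be a compact neighborhood of $\overline{O}$, and let $L\ge1$ be a Lipschitz constant for both $v$ and $f$ on $C$. Choose $r>0$ with $O+2r\B\subseteq C$ and $L^2r\le\eps$. Let $\eta\ge0$ be a smooth function with support in $r\B$ and integral one. Then
$$
u(x)=\int_{r\B}v(x-z)\,\eta(z)\,dz-\eps,\qquad x\in O,
$$
is smooth, and $v-2\eps\le u\le v$ because $Lr\le\eps$.

Fix $x\in O$ and $d\in\delta\B$, and put $\xi=f(x)+d$. For $y\in x+r\B$, the solution from $y$ with constant disturbance $d$ is $y+t(f(y)+d)+o(t)$, which lies within $Lrt+o(t)$ of $y+t\xi$. By (\ref{eq:v}), it follows that $v(y+t\xi)\le e^{-t}v(y)+L^2rt+o(t)$, and so
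$$
\limsup_{t\downarrow0}\frac{v(y+t\xi)-v(y)}{t}\le -v(y)+\eps.
$$
These difference quotients are bounded by $L\abs{\xi}$ when $t\abs{\xi}\le r$. Put $y=x-z$ and integrate against $\eta$. Fatou's lemma gives $\nabla u(x)\cdot\xi\le-u(x)$. We have shown that
\begin{equation}\label{eq:u}
\omega-3\eps\le u\le v,\qquad \dot u\le-u\qquad\text{on }O.
\end{equation}

\emph{Step 3: the step function.} Let $\sigma:\Real\to[0,1]$ be the standard smooth function that equals zero for $s\le0$, equals one for $s\ge1$, and is given by
$$
\sigma(s)=\frac{e^{-1/s}}{e^{-1/s}+e^{-1/(1-s)}},\qquad 0<s<1.
$$
On $(0,1)$ we have $\sigma'=\big(s^{-2}+(1-s)^{-2}\big)\sigma(1-\sigma)$. Hence $\sigma'\ge0$ and $s\sigma'\ge\sigma(1-\sigma)$ on all of $\Real$.

Define $h=\sigma(u/b)$ on $O$ and $h=1$ elsewhere. By (\ref{eq:u}), $u>b$ at the points of $O$ where $\omega>b+1$. So $h=1$ outside the compact subset $\set{\omega\le b+1}$ of $O$, and $h$ is smooth on $\Real^n$. Again by (\ref{eq:u}), we have $u\le0$ on $A$, $u>0$ on $O\setminus N$, and $u<b$ on $K$. This proves (a) and (b). On $O$,
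$$
\dot h=\sigma'(u/b)\,\frac{\dot u}{b}\le-\frac ub\,\sigma'(u/b)\le-h(1-h),
$$
and outside $O$ both sides of (c) vanish. This proves (c).
\end{proof}

\end{document}
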